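# Multi-Agent Constrained Control under Partial Observation: a Sharp Guarantee for Every Local Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how poor a local optimum of a shared reward can be in multi-agent control with terminal and state constraints. The dynamics, the observations and each agent's class of decision rules are arbitrary, and the inputs carry Gaussian noise with total signal-to-noise ratio $K$. Suppose that the best decentralized policy is within $\varepsilon$ of the centralized optimum. We prove that, under fast sampling, every Nash equilibrium and every policy-gradient stationary point is then within $O(\varepsilon^{\vartheta})$ of that optimum, for every $\vartheta<e^{-K}$. The statement fails for every $\vartheta>e^{-K}$, already for a scalar plant. We then give a guidance reward and an explicit discount factor under which the bound is linear in the approximation errors and polynomial in $K$. The results yield explicit reward weights under stochastic disturbances that apply to all equilibria. Examples show that the hypotheses cannot be dropped.

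## 1 Introduction

Many tasks ask a team of agents to reach a target set, stay inside a safe set, and spend little time or fuel. Reinforcement learning (RL) folds these requirements into one reward. Several works show that the maximizer of a suitably weighted reward solves the constrained problem (Zhang et al., 2022; Massiani et al., 2023). Ni et al. (2025) give explicit weights for deterministic multi-agent systems in which each agent observes only its neighbors, and they leave stochastic disturbances open. These results concern the global maximizer. Training delivers, at best, a policy that no agent can improve by a local change. Table 1 lists conditions under which such policies are known to be good.

**Table 1.** Conditions under which local optimization is globally reliable

| Reference | Information | Main condition |
|---|---|---|
| Radner (1962); Ho and Chu (1972) | Static or partially nested | Convexity |
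| Zhao et al. (2023); Ding et al. (2025) | State and other agents' current actions | Action-dependent policies |
| Bhandari and Russo (2024) | One agent, full state | Class is closed under improvement or contains an optimal policy |
| This paper | Arbitrary | Input noise, small information gap |

On the multi-agent side, decentralized gradient methods reach local optima or Nash equilibria (Peshkin et al., 2000; Leonardos et al., 2022), and these can be far from optimal. Noise is known to restrict equilibria. Iijima and Kasahara (2016) prove uniqueness in continuous-time games with a publicly observed Brownian state. Sugaya and Wolitzky (2023) bound incentives in repeated games through likelihood ratios, an idea that we use. Neither result bounds the loss of a partially observed control team.

On the side of restricted policies, global guarantees usually ask the class to represent the improvements of all its members (Kakade and Langford, 2002; Agarwal et al., 2021). Local observations rarely allow this. For one agent and a finite horizon, Bhandari and Russo (2024) show by backward induction that it can suffice for the class to contain an optimal policy. This is the closest earlier result, and it concerns exact stationary points and exact containment. Quantitative versions need further structure (Chen et al., 2024), since errors can compound exponentially in the number of steps (Krishnamurthy et al., 2025).

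A basic question is therefore open: if local observations suffice to act almost optimally, must every locally optimal policy act almost optimally? We answer it for systems with input noise, and make three contributions.

1. For the unguided reward of Ni et al. (2025), we bound the loss of every policy by a power of three quantities: the information gap, a local optimality gap and a sampling term (Theorem 1). Any exponent below $e^{-K}$ is valid. The constant does not depend on the number of steps, the number of agents or the state dimension. No convexity, smoothness or common information is assumed.
2. We prove that no exponent above $e^{-K}$ is valid (Theorem 2).
3. We use the centralized subproblem to build a guidance reward, and give a discount factor that removes this amplification of errors (Theorem 3).

Section 2 formulates the problem. Sections 3 and 4 treat the unguided and guided rewards. Section 5 gives examples, and Section 6 concludes. The proofs of the theorems are in the appendices.

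**Notations.** We write $|\cdot|$ for the Euclidean norm and $r_+=\max(r,0)$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Expectation under a joint policy $\pi$ is $\mathbb E_\pi$. All sets and maps are Borel.

## 2 Preliminary and Problem Formulation

This section specifies the system, the reward and two measures of local optimality.

### 2.1 Preliminary

There are $n$ agents and $N$ steps. Agent $i$ commands $u_i(t)$ in a compact Euclidean set $U_i$ of diameter at most $\Delta$. The state follows
$$x(t+1)=f_t\big(x(t),a(t),w(t)\big),\qquad a(t)=u(t)+s\,z(t),\tag{1}$$
for $t=0,\dots,N-1$. Here $f_t$ is arbitrary, $z(t)$ is a standard Gaussian vector, and $w(t)$ is a further disturbance with any law. The term $sz(t)$ may be physical noise or exploration noise. A random element $\omega$ collects sensor noise and random seeds. The variables $x(0),\omega,z(t),w(t)$ are mutually independent.

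The observation $o_i(t)$ is any fixed function of $\omega$, $x(0),\dots,x(t)$ and $a(0),\dots,a(t-1)$. Agent $i$ plays $u_i(t)=\pi_{i,t}(o_i(t))$, where the rule $\pi_{i,t}$ belongs to an arbitrary nonempty set $\Pi_{i,t}$. The joint class is $\Pi=\prod_{i,t}\Pi_{i,t}$. This covers the memoryless neighbor policies of Ni et al. (2025), as well as noisy sensors, delays and parametric rules.

The total signal-to-noise ratio is
$$K=Nn\Delta^2/s^2.\tag{2}$$
Consider a control-affine plant with input white noise of intensity $\sigma$, discretized with period $h$ over a duration $T$. Then $s=\sigma/\sqrt h$ and $N=T/h$, so $K=n\Delta^2T/\sigma^2$ stays fixed as the sampling becomes faster.

### 2.2 Constrained Control Problem and Reward

The agents should reach a terminal set $F$ within $N$ steps without leaving a safe set $C$. The state may include a clock. An episode stops when the state enters $F$ or leaves $C$, and we make such states absorbing and cost-free. The episode *fails* unless $x(N)\in F\cap C$.

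The running cost is
$$c_t(x,u)=\sum_i c_{i,t}(x,u_i)\le \bar c/N,$$
where each $c_{i,t}$ is nonnegative and continuous in $u_i$. Elapsed time and the sum of the agents' fuel have this form.

Following Ni et al. (2025), the reward is
$$\alpha\mathcal R^a+\beta\mathcal R^g+\lambda\mathcal R^p+\mu\mathcal R^c,$$
with discount factor $\gamma$. Here $\mathcal R^a=1$ on entering $F$, $\mathcal R^p=-1$ on leaving $C$, $\mathcal R^c$ is the running cost, and $\mathcal R^g$ is a guidance term. We take $\lambda\ge\alpha>0$ and scale so that $\mu=-1$. For the *unguided* design $\beta=0$, $\gamma=1$, the return is $\alpha-S$, where
$$S=\sum_{t<N}c_t(x(t),u(t))+g(x(N)),\qquad g(x)=\alpha\mathbf 1\{x\notin F\}+\lambda\mathbf 1\{x\notin C\}.$$
Thus $0\le S\le R:=\alpha+\lambda+\bar c$. The *loss* of $\pi$ is $J(\pi)=\mathbb E_\pi S$, and $J^*=\inf_\Pi J$.

A centralized controller that sees the state has optimal loss $J_c=\mathbb E V_0(x(0))$, where $V_N=g$ and
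$$Q_t(x,u)=c_t(x,u)+\mathbb E\,V_{t+1}\big(f_t(x,u+sz(t),w(t))\big),\qquad V_t(x)=\min_uQ_t(x,u).$$
The minimum exists because Gaussian smoothing makes $Q_t$ continuous in $u$. We call $J^*-J_c\ge0$ the *information gap*. It includes the approximation error of $\Pi$. The proofs of Ni et al. fix the initial state of a deterministic system, a situation in which observations have no value.

### 2.3 Measures of Local Optimality

Let $\pi[i,t,\psi]$ be $\pi$ with the single rule $\pi_{i,t}$ replaced by $\psi$. Define
$$D(\pi)=\sum_{i,t}\Big(J(\pi)-\inf_{\psi\in\Pi_{i,t}}J(\pi[i,t,\psi])\Big).$$
We call $\pi$ a *stepwise equilibrium* if $D(\pi)=0$. In a *Nash equilibrium*, no agent gains even by changing all of its rules, so every Nash equilibrium is a stepwise equilibrium.

For a second policy $\pi'$, evaluated along the trajectory of $\pi$, put
$$v_i(t)=\pi'_{i,t}(o_i(t)),\qquad \xi_t=(v(t)-u(t))^\top z(t)/s.$$
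Let $S_t$ be the part of $S$ incurred from step $t$ on. Define $\Gamma(\pi)=\sum_t\Gamma_t$, where
$$\Gamma_t=\sup_{\pi'\in\Pi}\mathbb E_\pi\big[c_t(x(t),u(t))-c_t(x(t),v(t))-\xi_tS_t\big]\ge0.\tag{3}$$
The term $\mathbb E_\pi[\xi_tS_t]$ is the REINFORCE derivative in the direction of $\pi'_t$. If the sets $\Pi_{i,t}$ are convex and the costs are convex in $u$, then $\Gamma=0$ at every first-order stationary point of $J$.

## 3 Reward Design with Guarantees at Every Local Optimum

We need the noise to dominate the command within a single step. For a fixed plant, this holds once the sampling is fast enough.

**Assumption 1.** $N\ge K$.

Before stating Theorem 1, we define
$$\varepsilon(\pi)=\frac{J^*-J_c+\min\{D(\pi),\Gamma(\pi)\}}{R}+\frac1{\sqrt N}.\tag{4}$$

**Theorem 1.** Under Assumption 1, for every $\pi\in\Pi$ and $\delta\in(0,1]$,
$$J(\pi)-J_c\le C_\delta R\,\varepsilon(\pi)^{\vartheta_\delta},\qquad \vartheta_\delta=\frac{e^{-(1+\delta)^4K}}{1+\delta},\qquad C_\delta=\frac{21e^{1/\delta}}{\delta^3}.\tag{5}$$

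**Proof.** See Appendix A. ∎

Since $\vartheta_\delta\to e^{-K}$ as $\delta\to0$, every exponent below $e^{-K}$ is valid. In particular, fix $K$ and $R$, and let $N\to\infty$ while the information gap tends to zero. Then the loss of the worst equilibrium approaches the centralized optimum, whatever the agents observe.

The idea is that an agent at a local optimum accepts a mistake only if it reduces the team's later mistakes. Estimating this one step at a time costs a factor of roughly $1+\sqrt{K/N}$ per step, and the product diverges with $N$. We instead add the inequalities for all steps with rapidly growing weights. The influences on later mistakes then form one martingale, which rarely exceeds the current weight.

The theorem gives explicit weights under disturbances.

**Corollary 1.** Suppose that some centralized policy has expected running cost at most $\tau$ and fails with probability at most $p_0$. Given $p>0$, choose
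$$\mu=-1,\qquad \alpha\ge\max\{\tau/p,\ \bar c\},\qquad \alpha\le\lambda\le2\alpha.\tag{6}$$
If $J(\pi)\le J_c+R\eta$, then $\pi$ fails with probability at most $p+3p_0+4\eta$, and its expected running cost is at most $\tau+\alpha(3p_0+4\eta)$. Under Assumption 1, one may take $\eta=C_\delta\varepsilon(\pi)^{\vartheta_\delta}$.

**Proof.** The expected running cost plus $\alpha$ times the failure probability is at most $J(\pi)$. Moreover, $J_c\le\tau+3\alpha p_0$ and $R\le4\alpha$. ∎

**Remark 1.** The information gap is small whenever the agents can imitate a good centralized feedback. Suppose that this feedback has loss $J_c+\varepsilon_1$. Suppose also that, along its trajectories, some $\pi'\in\Pi$ reproduces its commands with mean square error at most $r^2$ per agent and step. The relative entropy between the two trajectory laws is then at most $Kr^2/(2\Delta^2)$. If each $c_{i,t}$ is $L/(nN)$-Lipschitz in $u_i$, Pinsker's inequality gives
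$$J^*-J_c\le\varepsilon_1+Lr+R\sqrt K\,r/(2\Delta).$$
The error $r$ may come from private sensor noise, from delay, or from ignoring distant agents. Jackson and Lacker (2023) bound the gap for weakly coupled convex problems.

The decay of the exponent with $K$ is a property of the reward itself.

**Theorem 2.** Fix $n\ge1$, $K>0$, the weights $\alpha,\lambda$, and $\vartheta>e^{-K}$. There is a sequence of problems with these parameters, with $\bar c=1$ and a scalar affine time-varying plant, that have stepwise equilibria $\pi$ satisfying
$$\varepsilon(\pi)\to0,\qquad \frac{J(\pi)-J^*}{\varepsilon(\pi)^\vartheta}\to\infty.$$
Each $\pi$ is a strict local minimizer of $J$. If $n\ge2$ and $\vartheta>\exp(-(1-1/n)^2K)$, the policies can also be taken to be Nash equilibria.

**Proof.** See Appendix B. ∎

Hence $e^{-K}$ is the exact threshold for local optima at every team size. For Nash equilibria it is the exact threshold among bounds that hold for all team sizes. When $K$ is large, the unguided reward is therefore fragile. The next section modifies it.

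## 4 Reward Design with Polynomial Guarantees

Ni et al. (2025) solve easier subproblems in order to set the next reward. Here the useful subproblem is the centralized one.

### 4.1 Guidance Reward from the Centralized Subproblem

Let $\hat V_t$ be an estimate of $V_t$ with values in $[0,R]$, equal to $g$ at time $N$ and at stopped states. Take as potential $\alpha-\hat V_t$ before the episode ends and zero afterwards. Let $\mathcal R^g$ be the increment of this potential (Ng et al., 1999). With $\beta=1$, the reward at step $t$ is $-\ell_t$, where
$$\ell_t=c_t(x(t),u(t))+\hat V_{t+1}(x(t+1))-\hat V_t(x(t)).$$
For $\gamma=1$ the guidance telescopes and the local optima do not change, so a discount is essential.

Combining guidance with a short lookahead is an established idea (Ross and Bagnell, 2014; Schulman et al., 2016; Sun et al., 2018; Cheng et al., 2021). What we add is a choice of discount that protects all local optima of a partially observed team, without amplifying the error of $\hat V$ as $N$ grows.

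Let $\hat\Gamma(\pi)$ be defined as in (3), with $S_t$ replaced by $\hat S_t=\sum_{r=t}^{N-1}\gamma^{r-t}\ell_r$. Define the estimation error and the imitation regret by
$$\nu(\pi)^2=\frac1N\sum_{t<N}\mathbb E_\pi\big[(\hat V_t-V_t)^2(x(t))\big],\qquad I(\pi)=\inf_{\pi'\in\Pi}\sum_{t<N}\mathbb E_\pi\big[Q_t(x(t),v(t))-V_t(x(t))\big].$$
Step 5 of Appendix A shows that, for every $\delta\in(0,1]$,
$$I(\pi)\le2Re^{K/(2\delta)}\Big(\frac{J^*-J_c}{R}\Big)^{1/(1+\delta)}.\tag{7}$$
In particular, $I(\pi)=0$ when the information gap is zero.

**Theorem 3.** Let $\Lambda\ge1$ and $N>32K\Lambda$, and set
$$\beta=1,\qquad\gamma=1-32K\Lambda/N.\tag{8}$$
Then the original, undiscounted loss of every $\pi\in\Pi$ satisfies
$$J(\pi)-J_c\le2I(\pi)+2\hat\Gamma(\pi)+12K\sqrt\Lambda\,\nu(\pi)+R\Big(\frac{2K}{\sqrt N}+(32K+2)e^{-\Lambda}\Big).\tag{9}$$
If $\pi$ is a stepwise equilibrium of the guided discounted return, then
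$$\hat\Gamma(\pi)\le RK\big(1+\sqrt{32K\Lambda}\big)/\sqrt N.$$

**Proof.** See Appendix C. ∎

### 4.2 Using the Two Designs

The guided design has three stages.

1. Set $\alpha,\lambda,\mu$ by (6).
2. Train with the full state to obtain $\hat V$.
3. Train the local policies with (8).

Taking $\Lambda=\log((32K+2)/\eta)$, for small $\eta$, makes the last term of (9) equal to $R\eta$. Corollary 1 then converts (9) into bounds on failure and cost. For a sampled plant, the lookahead $h/(1-\gamma)$ equals $\sigma^2/(32n\Delta^2\Lambda)$ units of time, so choosing it requires no model of the dynamics.

The unguided design needs no centralized stage. Its guarantee can be reached from sampled returns by a local search in the manner of Nair et al. (2003).

**Corollary 2.** Let Assumption 1 hold, let each $\Pi_{i,t}$ contain at most $d$ rules, and let $p\in(0,1)$. With probability at least $1-p$, local search uses $O(dn^4N^{11/2}\log(2nNd/p))$ episodes and returns $\pi$ with
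$$J(\pi)-J_c\le C_\delta R\Big(\frac{J^*-J_c}R+\frac2{\sqrt N}\Big)^{\vartheta_\delta}.$$

**Proof.** Put $\zeta=R/(5nN^{3/2})$. In each round, estimate to accuracy $\zeta$ the loss of the current policy and of its at most $nNd$ single-rule changes. Accept one change whose estimated gain exceeds $3\zeta$, and stop if there is none. An accepted change lowers $J$ by more than $\zeta$, so there are at most $R/\zeta+1$ rounds. At the end, $D(\pi)\le5nN\zeta=R/\sqrt N$. By Hoeffding's inequality and a union bound, $O((R/\zeta)^2\log(2nNd/p))$ episodes per estimate suffice. Now apply Theorem 1. ∎

## 5 Examples

The first three examples have two agents, no running cost and no state constraint. They show that the noise and the two problem-dependent terms in (4) are needed.

**Without noise.** Let $x(t+1)=x(t)+(u_1+u_2)/N$, with $x(0)=0$, $U_i=[0,1]$ and $F=\{x\ge3/2\}$. Then $J^*=J_c=0$. Neither agent can reach $F$ alone, so $u\equiv0$ is a Nash equilibrium that always fails, for all weights and all $N$.

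**With an information gap.** Let $x_i(t+1)=x_i(t)+a_i(t)/N$, with $x_i(0)=0$ and $U_i=[-1,1]$. The agents observe nothing, and succeed if $x_1(N)x_2(N)>0$. When one agent plays zero, success has probability $1/2$ whatever the other does, so $u\equiv0$ is a Nash equilibrium. The policy $u\equiv1$ fails with probability $2q(1-q)<1/2$, where $q=\bar\Phi(\sqrt{K/8})$ does not depend on $N$.

**With finite sampling.** Let $x(t+1)=x(t)+\operatorname{sign}(a_1(t)a_2(t))$, with $x(0)=0$, $U_i=[-1,1]$ and $N$ odd. Success means $x(N)>0$. The constant policy $u\equiv1$ maximizes the probability of each upward step, so $J^*=J_c$. The policy $u\equiv0$ is again a Nash equilibrium. For fixed $K$ the optimal drift is of order $1/N$, so this equilibrium has excess loss of order $N^{-1/2}$.

**The two rewards on one plant.** In Appendix B take $n=2$, $\chi=1/2$, $\kappa=1/5$, $\eta=1/10$ and $b=7$. Let $K$ be large, and then let $N$ be large. Put $q=\bar\Phi(b_N-1)\le\exp(-e^{K/5})$. Then $J^*\le\alpha q$, while by (B.4) the unguided reward has a Nash equilibrium with loss at least of order $1/K$.

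Now take $\hat V_t=0$ for $t<N$. Switching to $u=0$ at time $t$ shows that $V_t\le\alpha$ and $\mathbb E_\pi V_t(x(t))\le\alpha q$, so $\nu(\pi)\le\alpha\sqrt q$. By (7), $I(\pi)\le2Re^{K/2}\sqrt q$. Theorem 3 with $\Lambda=K$ shows that every equilibrium of the guided reward has loss $O(Ke^{-K})$.

## 6 Conclusion

Under input noise and fast sampling, the loss of every local optimum of a partially observed team is controlled by the information gap. For the unguided reward the threshold exponent is $e^{-K}$. A guidance reward from the centralized subproblem, with the discount (8), gives a linear bound.

The results require a cost that is additive over agents and a separate rule for each agent and step. Theorem 3 takes the estimate $\hat V$ as given. For Nash equilibria at a fixed team size, the best exponent lies between $e^{-K}$ and $\exp(-(1-1/n)^2K)$, and its value remains open.

## Appendix A. Proof of Theorem 1

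The proof has six steps. Step 4 is the central one.

Put $y=K/N\le1$. Let $\mathcal F_t$ be generated by $\omega$, $x(0)$ and $(a(r),w(r))_{r<t}$. Fix $\pi,\pi'\in\Pi$, write $\mathbb E=\mathbb E_\pi$, and omit $x(t)$ from the arguments of the costs. The vector $\theta_t=(v(t)-u(t))/s$ is $\mathcal F_t$-measurable, and its blocks satisfy $|\theta_{i,t}|^2\le y/n$. Given $\mathcal F_t$, the variable $\xi_t=\theta_t^\top z(t)$ is centered Gaussian with variance at most $y$.

We use two elementary facts. First, let $X_r=\sum_{t<r}k_t\xi_t$ with deterministic $k_t$ and $y\sum_{t<r_1}k_t^2\le Z$. Doob's inequality for exponentials of $X_r$ gives $\mathbb P(\max_{r\le r_1}X_r\ge b)\le e^{-b^2/(2Z)}$ for $b>0$. Integrating this tail,
$$\mathbb E\max_{r\le r_1}(X_r-b)_+\le\frac Zb\,e^{-b^2/(2Z)}.\tag{A.1}$$
Second, for a standard Gaussian vector $z$ and $|\theta|\le1$, the remainder $\rho(\theta,z)=e^{\theta^\top z-|\theta|^2/2}-1-\theta^\top z$ satisfies
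$$\mathbb E\rho=0,\qquad\mathbb E\rho^2=e^{|\theta|^2}-1-|\theta|^2\le|\theta|^4.\tag{A.2}$$

**Step 1. Decompose the loss.** Define
$$A_t=Q_t(x(t),u(t))-V_t(x(t)),\qquad A'_t=Q_t(x(t),v(t))-V_t(x(t)),$$
$$M_t=V_{t+1}(x(t+1))-\mathbb E[V_{t+1}(x(t+1))\mid\mathcal F_t].$$
The regrets $A_t$ and $A'_t$ are nonnegative and $\mathcal F_t$-measurable. The process $Y_t=V_t(x(t))+\sum_{r<t}c_r(u(r))$ takes values in $[0,R]$, ends at $Y_N=S$, and satisfies $Y_{t+1}=Y_t+A_t+M_t$. Therefore
$$J(\pi)-J_c=\sum_t\mathbb EA_t,\qquad \mathbb E\Big[\sum_{r\ge t}A_r\,\Big|\,\mathcal F_t\Big]\le R,\qquad\sum_t\mathbb EM_t^2\le R^2.\tag{A.3}$$
The last bound follows by summing $\mathbb EY_{t+1}^2=\mathbb E(Y_t+A_t)^2+\mathbb EM_t^2\ge\mathbb EY_t^2+\mathbb EM_t^2$.

For any nonnegative adapted process $B_t$, we also have
$$\sum_t\mathbb E[A_tB_t]\le R\,\mathbb E\max_tB_t.\tag{A.4}$$
This is a standard summation by parts (Garsia, 1973). Let $\bar B_t$ be the running maximum, with $\bar B_{-1}=0$. Then
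$$\sum_tA_tB_t\le\sum_r(\bar B_r-\bar B_{r-1})\sum_{t\ge r}A_t.$$
Conditioning the $r$-th term on $\mathcal F_r$ and using (A.3) proves (A.4).

**Step 2. Bound $\Gamma$ by $D$.** Let $\rho_{i,t}=\rho(\theta_{i,t},z_i(t))$. Replacing $\pi_{i,t}$ by $\pi'_{i,t}$ shifts the conditional mean of $a_i(t)$. States and observations depend on commands only through $a$. Hence the new law has density $1+\theta_{i,t}^\top z_i(t)+\rho_{i,t}$ with respect to the old one, and
$$J(\pi)-J(\pi[i,t,\pi'_{i,t}])=\mathbb E\big[c_{i,t}(u_i(t))-c_{i,t}(v_i(t))-(\theta_{i,t}^\top z_i(t)+\rho_{i,t})S_t\big].\tag{A.5}$$
Since $S-S_t$ is $\mathcal F_t$-measurable, $\mathbb E[\rho_{i,t}S_t]=\mathbb E[\rho_{i,t}S]$. The variables $\rho_{i,t}$ are centered and orthogonal, and by (A.2) their sum has second moment at most $Ny^2$. Also $|S-R/2|\le R/2$. Summing (A.5) over $i,t$ and applying the Cauchy–Schwarz inequality gives
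$$\sum_t\mathbb E[c_t(u(t))-c_t(v(t))-\xi_tS_t]\le D(\pi)+Ry\sqrt N/2.$$
Because $\Pi$ is a product over $t$, the supremum of the left side over $\pi'$ is $\Gamma(\pi)$. Thus
$$\Gamma(\pi)\le D(\pi)+\frac{RK}{2\sqrt N}.\tag{A.6}$$

**Step 3. Charge each regret to later regrets.** Let $\rho_t=\rho(\theta_t,z(t))$. Shifting the mean of the whole vector $a(t)$ in the definition of $Q_t$ gives
$$A'_t-A_t=c_t(v(t))-c_t(u(t))+\mathbb E[(\xi_t+\rho_t)M_t\mid\mathcal F_t].$$
Combining this with (3), we obtain
$$\mathbb EA_t\le e_t+\mathbb E[\xi_t(S_t-M_t)],\qquad e_t:=\mathbb EA'_t+\Gamma_t+|\mathbb E[\rho_tM_t]|\ge0.\tag{A.7}$$
By (A.2), (A.3) and the Cauchy–Schwarz inequality, $\sum_t|\mathbb E[\rho_tM_t]|\le y\sqrt NR$. Hence
$$\sum_te_t\le\sum_t\mathbb EA'_t+\Gamma(\pi)+\frac{RK}{\sqrt N}.\tag{A.8}$$
Now $S_t=V_t(x(t))+\sum_{r\ge t}(A_r+M_r)$. The variable $\xi_t$ is orthogonal to $\mathcal F_t$-measurable variables and to $M_r$ for $r>t$. Therefore
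$$\mathbb EA_t\le e_t+\mathbb E\Big[\xi_t\sum_{r>t}A_r\Big].\tag{A.9}$$

**Step 4. Solve the inequalities (A.9).** Let $K'=(1+\delta)^4K$. We claim that, for $\bar e>0$,
$$\sum_te_t\le R\bar e\quad\Longrightarrow\quad\sum_t\mathbb EA_t\le7\delta^{-3}R\,\bar e^{\,\exp(-K')}.\tag{A.10}$$
By scaling, take $R=1$. Put $\Lambda=e^{-K'}\log(1/\bar e)$, so that the claimed bound is $7\delta^{-3}e^{-\Lambda}$. If $\Lambda<1/2$, this exceeds one and the claim follows from (A.3). Assume $\Lambda\ge1/2$.

Starting from $Z_0=1$, define the increasing deterministic sequences
$$H_t=2\Lambda+(1+\delta)\log Z_t,\qquad b_t=\sqrt{(1+\delta)Z_tH_t},$$
$$W_t=(1+\delta)b_t,\qquad Z_{t+1}=Z_t+yW_t^2.$$
Let $X_r=\sum_{t<r}W_t\xi_t$. Multiplying (A.9) by $W_t$ and summing gives
$$\sum_tW_t\mathbb EA_t\le W_N\bar e+\sum_r\mathbb E[A_rX_r].$$
We have $X_r\le b_r+(X_r-b_r)_+$ and $W_r-b_r\ge\delta b_0$. With (A.4), these yield
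$$\sum_t\mathbb EA_t\le\frac{W_N\bar e}{\delta b_0}+\frac{\mathbb E\max_r(X_r-b_r)_+}{\delta b_0}.\tag{A.11}$$

*The first term.* Since $Z_{t+1}/Z_t=1+(1+\delta)^3yH_t$,
$$H_{t+1}\le\big(1+(1+\delta)^4y\big)H_t,\qquad\text{so}\qquad H_N\le2\Lambda e^{K'}.$$
Put $G=H_N-2\Lambda$. Then $Z_N=e^{G/(1+\delta)}$, and
$$\frac{H_N}{2\Lambda}\le1+G\le\frac2\delta e^{\delta G/2}\le\frac2\delta e^{\delta G/(1+\delta)}.$$
Using $G/2\le\Lambda(e^{K'}-1)$ and $\bar e=\exp(-\Lambda e^{K'})$, we get
$$\frac{W_N\bar e}{\delta b_0}=\frac{1+\delta}\delta\sqrt{\frac{Z_NH_N}{2\Lambda}}\;\bar e\le\Big(\frac2\delta\Big)^{3/2}e^{G/2}\bar e\le3\delta^{-3}e^{-\Lambda}.$$

*The second term.* We group the times by variance, as in the construction of time-uniform bounds (Howard et al., 2021). For $j\ge0$, group $j$ consists of the $r$ with $(1+\delta)^j\le Z_r<Z:=(1+\delta)^{j+1}$. In this group $y\sum_{t<r}W_t^2\le Z$ and $b_r^2\ge ZH$, where $H=2\Lambda+(1+\delta)j\log(1+\delta)$. By (A.1), the expected maximum of $(X_r-b_r)_+$ over the group is at most
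$$\sqrt{Z/H}\;e^{-H/2}\le\sqrt{\frac{1+\delta}{2\Lambda}}\;e^{-\Lambda}(1+\delta)^{-\delta j/2}.$$
Since $\log(1+\delta)\ge\delta\log2$,
$$\sum_{j\ge0}(1+\delta)^{-\delta j/2}\le1+\frac2{\delta\log(1+\delta)}\le\frac4{\delta^2}.$$
As $b_0=\sqrt{2\Lambda(1+\delta)}$ and $2\Lambda\ge1$, the second term in (A.11) is at most $4\delta^{-3}e^{-\Lambda}$. This proves (A.10).

**Step 5. Bound the imitation regret.** Let $L_t$ be the density on $\mathcal F_t$ of the law under $\pi$ with respect to the law under $\pi'$. It is a product of Gaussian likelihood ratios whose squared shifts are at most $y$. Hence, for $k=1+1/\delta\ge2$, we have $\mathbb E_{\pi'}L_N^k\le e^{k(k-1)K/2}$. Doob's inequality and integration of the tail give, for $m>0$,
$$\mathbb E_{\pi'}\max_t(L_t-m)_+\le e^{k(k-1)K/2}m^{1-k}.$$
Put $\varepsilon_0=(J(\pi')-J_c)/R$. Under $\pi'$, the regret process is $A'_t$. Applying (A.3) and (A.4) to $\pi'$,
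$$\sum_t\mathbb E_\pi A'_t=\sum_t\mathbb E_{\pi'}[L_tA'_t]\le R\big(m\varepsilon_0+e^{k(k-1)K/2}m^{1-k}\big).$$
Choose $m=e^{(k-1)K/2}\varepsilon_0^{-1/k}$, or let $m\to\infty$ if $\varepsilon_0=0$. This gives
$$\sum_t\mathbb E_\pi A'_t\le2Re^{K/(2\delta)}\varepsilon_0^{1/(1+\delta)}.\tag{A.12}$$
Letting $J(\pi')\to J^*$ proves (7).

**Step 6. Combine the estimates.** If $\varepsilon(\pi)>1$, then (5) is trivial. Otherwise, insert (A.6), (A.8) and (A.12) into (A.10), and let $J(\pi')\to J^*$. Since $\max\{1,3K/2\}\le e^{K/\delta}$, the conclusion of (A.10) holds with
$$\bar e=3e^{K/\delta}\varepsilon(\pi)^{1/(1+\delta)}.$$
Finally, $e^{-K'}\le\min\{1,1/K\}$, so $(3e^{K/\delta})^{\exp(-K')}\le3e^{1/\delta}$. Together with (A.3), this proves (5). ∎

## Appendix B. Proof of Theorem 2

The proof has four steps. In the construction, effort is costly only in rare states, and present effort makes those states rarer in the future. Effort at each step is then justified by the effort that follows. Rare signals and withheld information are familiar sources of incentives in repeated games (Abreu et al., 1991).

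**Step 1. Construct the problem.** Choose $\chi\in(0,1)$ and $\kappa\in(0,\chi^2)$ with $\vartheta e^{\kappa K}>1$. For the statement on Nash equilibria, take $\chi=1-1/n$. The hypotheses on $\vartheta$ permit these choices. Choose $\eta>0$ with $(1+\eta)\sqrt\kappa<\chi$, and $b>0$ with
$$b^2\ge\max\{1/\eta,\ 8/\kappa,\ 1/(\kappa K\alpha)\}.$$
Let $N\ge2K$, $y=K/N$, $U_i=[0,1]$ and $s=\sqrt{n/y}$, so that (2) holds. Define
$$b_t=b(1+\kappa y)^{t/2},\qquad q_t=e^{-\kappa yb_t^2/2},\qquad k_t=\sqrt{y(1-q_t^2)}.$$
Then $\varphi(b_{t+1})=q_t\varphi(b_t)$. The plant is
$$x(t+1)=q_tx(t)+k_t\Big(1-\frac1n\sum_ia_i(t)\Big),$$
with $x(0)$ standard normal. The costs are $c_{i,t}(x,u_i)=u_i\mathbf 1\{x>b_t\}/(nN)$. There is no state constraint, and the terminal constraint is $x(N)\le b_N$ at time $N$. The agents observe nothing, so a policy is an array $(u_i(t))\in[0,1]^{nN}$.

Put $d_t=1-\frac1n\sum_iu_i(t)\in[0,1]$. Then $x(t)$ is Gaussian with variance one and mean $m_t$, where
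$$m_0=0,\qquad m_{t+1}=q_tm_t+k_td_t.$$
Using $\coth r\le1+1/r$,
$$\frac{k_t^2}{(1-q_t)^2}=y\coth\frac{\kappa yb_t^2}4\le y+\frac4{\kappa b^2}\le1.$$
By induction, $0\le m_t\le1<b_t$. The loss is
$$J(u)=\frac1N\sum_{t<N}(1-d_t)\bar\Phi(b_t-m_t)+\alpha\bar\Phi(b_N-m_N).$$
Let $\pi$ be the policy $u\equiv1$.

**Step 2. Construct a costate.** Define
$$p_t=\frac{\chi\,\varphi(b_t)}{(1+\eta)\kappa Kb_t^2},\qquad\text{so that}\qquad p_{t+1}=\frac{q_tp_t}{1+\kappa y}.$$
The choice of $b$ gives $p_N\le\alpha\varphi(b_N)$. Since $q_t^2/(1+\kappa y)\ge1-\kappa y(b_t^2+1)$ and $b_t^{-2}\le\eta$,
$$p_t-q_tp_{t+1}\le p_t\kappa y(b_t^2+1)\le\frac{\chi\,\varphi(b_t)}N.\tag{B.1}$$
Now fix $b$ and let $N\to\infty$. Because $b_t^2\le b^2e^{\kappa K}$, we have $q_t\to1$ and $k_t/(y\sqrt\kappa\,b_t)\to1$ uniformly in $t$. Hence $p_{t+1}k_tNb_t/\varphi(b_t)$ tends uniformly to $\chi/((1+\eta)\sqrt\kappa)>1$. For all large $N$ and all $t<N$,
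$$p_{t+1}k_t>\frac{\varphi(b_t)}{Nb_t}\ge\frac{\bar\Phi(b_t)}N.\tag{B.2}$$

**Step 3. Verify local optimality.** Consider any $u\ne\pi$ such that
$$1-d_t\ge\chi\quad\text{whenever }m_t>0.\tag{B.3}$$
Since $0\le m_t\le b_t$, we have $\bar\Phi(b_t-m_t)-\bar\Phi(b_t)\ge\varphi(b_t)m_t$. Therefore
$$J(u)-J(\pi)\ge\frac1N\sum_{t<N}\big(\chi\varphi(b_t)m_t-\bar\Phi(b_t)d_t\big)+p_Nm_N.$$
Telescoping $p_tm_t$ gives
$$p_Nm_N=\sum_{t<N}\big(p_{t+1}k_td_t-(p_t-q_tp_{t+1})m_t\big).$$
Some $d_t$ is positive, so (B.1) and (B.2) imply $J(u)>J(\pi)$.

Condition (B.3) holds in each of the following cases.

- The policy changes at one step only. Then $m_t=0$ up to and including that step, and $d_t=0$ afterwards. Thus $D(\pi)=0$.
- All commands are at least $\chi$. Thus $\pi$ is a strict local minimizer.
- One agent changes its whole policy and $\chi=1-1/n$. Thus $\pi$ is a Nash equilibrium for this choice of $\chi$.

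**Step 4. Compare the losses.** We have $b_t^2\le b^2+1$ whenever $t/N\le\log(1+b^{-2})/(\kappa K)$. Provided that this fraction is at most one, as it is for large $b$,
$$J(\pi)\ge\frac{\log(1+b^{-2})}{\kappa K}\,\bar\Phi\big(\sqrt{b^2+1}\big).\tag{B.4}$$
The policy $u\equiv0$ has no running cost, so $0\le J_c\le J^*\le\alpha\bar\Phi(b_N-1)$.

For each $b$, take $N$ so large that (B.2) holds, that $b_N\ge be^{\kappa K/2}-1$, and that $N^{-1/2}\le\exp(-e^{\kappa K}b^2/2)$. As $b\to\infty$,
$$J(\pi)\ge e^{-(1+o(1))b^2/2},\qquad\max\{J^*,\varepsilon(\pi)\}\le e^{-(1-o(1))e^{\kappa K}b^2/2}.$$
Since $e^{\kappa K}>1$ and $\vartheta e^{\kappa K}>1$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

The proof has four steps and keeps the notation of Appendix A. Note that $1-\gamma=32y\Lambda$ and $y<1$. For any sequence $B_r$, summation by parts gives
$$\sum_{r=t}^{N-1}\gamma^{r-t}(B_{r+1}-B_r)=-B_t+(1-\gamma)\sum_{r=t+1}^{N-1}\gamma^{r-t-1}B_r+\gamma^{N-t-1}B_N.\tag{C.1}$$

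**Step 1. Sum the one-step inequalities.** The derivation of (A.7) and (A.8) used $S_t$ only through definition (3). Both therefore hold with $\hat S_t$ and $\hat\Gamma$ in place of $S_t$ and $\Gamma$.

Put $\eta_r=(\hat V_r-V_r)(x(r))$. Then $\eta_N=0$ and $\ell_r=A_r+M_r+\eta_{r+1}-\eta_r$. Let $\Xi_r=\sum_{t<r}\gamma^{r-t-1}\xi_t$. Apply (C.1) to $\eta_r$, use the orthogonality that led to (A.9), and sum over $t$. This gives
$$\sum_t\mathbb EA_t\le\sum_te_t+\gamma\sum_{r<N}\mathbb E[A_r\Xi_r]+(1-\gamma)\sum_{r<N}\mathbb E[\eta_r\Xi_r].\tag{C.2}$$

**Step 2. Bound the effect of the estimation error.** We have $\mathbb E\Xi_r^2\le y/(1-\gamma)$. By the Cauchy–Schwarz inequality, the last term of (C.2) is at most
$$\sqrt{(1-\gamma)y}\,N\nu(\pi)=\sqrt{32\Lambda}\,K\nu(\pi)\le6K\sqrt\Lambda\,\nu(\pi).$$

**Step 3. Bound the effect of later regrets.** Since $\gamma\Xi_r\le\frac12+(\Xi_r-\frac12)_+$, inequality (A.4) bounds the middle term of (C.2) by
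$$\tfrac12\sum_r\mathbb EA_r+R\,\mathbb E\max_{r<N}(\Xi_r-\tfrac12)_+.$$
Split the times into consecutive windows of $\lfloor1/(2(1-\gamma))\rfloor+1$ steps, the last possibly shorter. There are at most $64K\Lambda+1$ windows. In a window that starts at $r_0$, Bernoulli's inequality gives $\gamma^{r-r_0}\ge1/2$.

On this window, consider the martingale
$$X_r=\sum_{t<r}\gamma^{r_0-t-1}\xi_t=\gamma^{r_0-r}\Xi_r.$$
It satisfies $(\Xi_r)_+\le(X_r)_+$, and (A.1) applies with $Z=4y/(1-\gamma)=1/(8\Lambda)$ and $b=1/2$. Each window therefore contributes at most $e^{-\Lambda}/(4\Lambda)$, so
$$\mathbb E\max_{r<N}(\Xi_r-\tfrac12)_+\le(16K+1)e^{-\Lambda}.$$
Insert these bounds and (A.8) into (C.2), and move $\frac12\sum_r\mathbb EA_r$ to the left. Taking the infimum over $\pi'$ proves (9).

**Step 4. Treat stepwise equilibria.** Replacing the rule $\pi_{i,t}$ improves the discounted return by $\gamma^t$ times the right side of (A.5), with $\hat S_t$ in place of $S_t$. At a stepwise equilibrium this is nonpositive. Put $\bar\rho_t=\sum_i\rho_{i,t}$. Dividing by $\gamma^t>0$ and summing over $i,t$,
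$$\sum_t\mathbb E[c_t(u(t))-c_t(v(t))-\xi_t\hat S_t]\le\sum_t\mathbb E[\bar\rho_t\hat S_t].$$
Let $\hat Y_r=\hat V_r(x(r))+\sum_{t<r}c_t(u(t))\in[0,2R]$, so that $\ell_r=\hat Y_{r+1}-\hat Y_r$. Let $P_r=\sum_{t<r}\gamma^{r-t-1}\bar\rho_t$. By (C.1), the right side equals
$$(1-\gamma)\sum_{r<N}\mathbb E[P_r\hat Y_r]+\mathbb E[P_N\hat Y_N].$$
By (A.2), $P_r$ is centered and $\mathbb EP_r^2\le y^2\min\{N,1/(1-\gamma)\}$. Since $|\hat Y_r-R|\le R$, the last display is at most
$$Ry\big(N\sqrt{1-\gamma}+\sqrt N\big)=RK\big(\sqrt{32K\Lambda}+1\big)/\sqrt N.$$
Taking the supremum over $\pi'$ gives the bound on $\hat\Gamma(\pi)$. ∎
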